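\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

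\title{Sign Averaging as a Short Proof of Low-Rank\\ Regularization by Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix factorization (MF) is one of the few models in which the effect of dropout
is known exactly. Cavazza et al.\ showed that, when the size of the factors is free
and the dropout rate is tied to it, optimal factors multiply to the solution of a
convex problem with a squared nuclear norm penalty. Existing proofs go through a
convex envelope, or through a recursive construction of a rotation that equalizes
the columns of the factors. In this paper, we replace these steps with one formula:
add up the scaled singular vectors with every possible choice of signs, and use the
sums as columns. The columns have equal norms because signs square to one, and they
have the right product because cross terms cancel. The full theorem, including
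existence of an optimum, then follows from the Cauchy--Schwarz inequality.
\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Low-dimensional structure in a data matrix $\X\in\mathbb{R}^{m\times n}$ can be
sought in two ways. \emph{Matrix factorization} looks for
$\U\in\mathbb{R}^{m\times d}$ and $\V\in\mathbb{R}^{n\times d}$ with
$\U\V^\top\approx\X$, which gives explicit factors but a non-convex problem.
\emph{Matrix approximation} looks for a single matrix $\A\approx\X$ under a convex
penalty. For $\gamma>0$, an example of the latter is
\begin{equation}\label{eq:MA}
\min_{\A\in\mathbb{R}^{m\times n}} F(\A),\qquad
F(\A)=\|\X-\A\|_F^2+\gamma\|\A\|_\star^2,
\end{equation}
where the nuclear norm $\|\A\|_\star$ is the sum of the singular values of $\A$.

\emph{Dropout} \cite{Srivastava} links the two. Applied to MF, it keeps each pair of
corresponding columns of $\U$ and $\V$ independently with probability $\theta$.
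Cavazza, Morerio, Haeffele, Lane, Murino and Vidal \cite{Cavazza} fix $0<p<1$, set
\begin{equation}\label{eq:theta}
\theta(d)=\frac{p}{d-(d-1)p},\qquad \gamma=\frac{1-p}{p},
\end{equation}
and optimize over both the factors and their size $d\ge1$:
\begin{equation}\label{eq:drop}
\min_{\U,\V,d} f(\U,\V),\qquad
f(\U,\V)=\mathbb{E}_{\br}\Bigl\|\X-\tfrac{1}{\theta(d)}\U\diag(\br)\V^\top\Bigr\|_F^2 .
\end{equation}
Here $r_1,\dots,r_d$ are independent $\mathrm{Bernoulli}(\theta(d))$ variables.
Their main result \cite[Theorem~3]{Cavazza} is that the product of any globally
optimal factors for \eqref{eq:drop} is the global minimizer of \eqref{eq:MA}.

The inequality $f(\U,\V)\ge F(\U\V^\top)$ is easy. The work lies in showing that it
is tight, and this is the step we simplify. Our contributions are as follows.

\begin{enumerate}
\item For every $\A$ we write down factors with $\U\V^\top=\A$ and
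$f(\U,\V)=F(\A)$. They are the usual singular value factors of $\A$, multiplied by a
scaled matrix of signs that does not depend on $\A$.
\item We deduce the theorem of \cite{Cavazza} by one comparison of objective values.
The proof has no convex duality, no approximation argument and no induction.
\item As complements, which the main proof does not use, we give short derivations
of two related known results: the version for a fixed size $d$, and the closed form
of the optimum.
\end{enumerate}

\myparagraph{Paper outline} Section~\ref{sec:rw} compares our argument with earlier
ones. Sections~\ref{sec:drop}, \ref{sec:nn} and~\ref{sec:size} state and discuss the
results, and Section~\ref{sec:end} concludes. Proofs are in the Supplementary
Material at the end, whose Part~A is the entire proof of the main theorem.

\section{RELATED WORK}\label{sec:rw}

Cavazza et al.\ \cite{Cavazza,CavazzaAnalysis} study the smallest dropout penalty
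among all factorizations of a given matrix. They identify its lower convex envelope
as $\gamma\|\cdot\|_\star^2$, and \cite{Cavazza} builds the main theorem on that
result. Mianjy and Arora \cite{MA} compute the corresponding envelope for deep linear
networks by Fenchel conjugation. Pal et al.\ \cite{Pal} treat the more general
DropBlock scheme, duplicating blocks of columns to improve their balance and then
computing a Fenchel biconjugate.

The closest work, and the simplest earlier proof we know, is that of Mianjy, Arora
and Vidal \cite[Theorems~2.2 and~3.3]{MAV}; see also Arora et al.\ \cite{ABMS}.
They bound the penalty from below by Cauchy--Schwarz. To attain the bound, they
multiply the singular value factors by an orthogonal matrix that makes all column
norms equal. Its existence amounts to the classical theorem that a real symmetric
matrix of trace zero has zero diagonal in some orthonormal basis
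\cite{Fillmore,DF}. They prove this recursively: diagonalize a Gram matrix, take the
normalized sum of its eigenvectors, compress to the orthogonal complement of that
vector, diagonalize again, and finally compose the changes of basis.

We keep the lower bound and the general shape of the factors from \cite{MAV}, and
remove the equalization theorem. Their first vector works equally well with any signs
attached to the eigenvectors. Since $d$ is free in \eqref{eq:drop}, we may use all
these vectors at once, and no orthonormal basis has to be built.

The facts about signs that we use are old. They underlie Hutchinson's trace estimator
\cite{Hutchinson}, as well as the familiar observation that conjugating a diagonal
matrix by a Hadamard matrix makes its diagonal constant, which is used for instance
in quantization \cite{OSCAR}. Our contribution is only to notice that they suffice
for the dropout theorem, a use we have not seen elsewhere.

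\section{THE DROPOUT OBJECTIVE}\label{sec:drop}

Throughout, $d$ is the number of columns of the factors at hand, $\bu_k$ and $\bv_k$
are those columns, and
\[
\Omega(\U,\V)=\sum_{k=1}^d\|\bu_k\|_2^2\,\|\bv_k\|_2^2 .
\]
We begin with the mean--variance identity of \cite[Theorem~1]{Cavazza}, written for
the rate \eqref{eq:theta}. We reprove it so that nothing is assumed from that paper.

\begin{prop}\label{prop:var}
For all $d\ge1$, $\U\in\mathbb{R}^{m\times d}$ and $\V\in\mathbb{R}^{n\times d}$,
\[
f(\U,\V)=\|\X-\U\V^\top\|_F^2+\gamma\, d\,\Omega(\U,\V).
\]
\end{prop}

Thus $f$ and $F$ have the same data term, and it remains to compare
$d\,\Omega(\U,\V)$ with $\|\U\V^\top\|_\star^2$.

\section{SIGN AVERAGING AND THE NUCLEAR NORM}\label{sec:nn}

Let $q=\min(m,n)$. For $\A\in\mathbb{R}^{m\times n}$, fix a singular value
decomposition (SVD) $\A=\bL\Sig\bR^\top$, where $\bL$ and $\bR$ each have $q$
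orthonormal columns and $\Sig=\diag(\sigma_1,\dots,\sigma_q)$ with $\sigma_i\ge0$.
Let $\bS$ be the $q\times2^q$ matrix whose columns are all the vectors in
$\{-1,1\}^q$, and define
\begin{equation}\label{eq:signs}
\U_{\A}=2^{-q/2}\,\bL\Sig^{1/2}\bS,\qquad
\V_{\A}=2^{-q/2}\,\bR\Sig^{1/2}\bS .
\end{equation}

\begin{prop}\label{prop:signs}
Every factorization $\A=\U\V^\top$, of any size $d$, satisfies
\begin{equation}\label{eq:bound}
d\,\Omega(\U,\V)\ge\|\A\|_\star^2 .
\end{equation}
The pair \eqref{eq:signs} is a factorization of $\A$, of size $d=2^q$, for which
equality holds.
\end{prop}

In words, the smallest dropout penalty among factorizations of $\A$ is exactly
$\gamma\|\A\|_\star^2$. This function is already convex, so the envelope statement
\cite[Proposition~2]{Cavazza} follows as a by-product.

For example, take $\A=\diag(4,1)$, so that $\|\A\|_\star^2=25$. The plain factors
$\U=\V=\diag(2,1)$ give $d\,\Omega=2(16+1)=34$. Formula \eqref{eq:signs} gives
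\[
\U_{\A}=\V_{\A}=\frac12\begin{bmatrix}2&2&-2&-2\\1&-1&1&-1\end{bmatrix},
\qquad d\,\Omega=4\cdot4\cdot\Bigl(\frac54\Bigr)^2=25 .
\]

\begin{remark}
The size $2^q$ does no harm, because \eqref{eq:signs} serves only as a competitor in
a minimization over all sizes. Moreover, the proof uses only that $\bS$ has entries
$\pm1$ and orthogonal rows. One may instead take $q$ rows of a Sylvester--Hadamard
matrix of order $d$, with $q\le d<2q$, and scale by $d^{-1/2}$.
\end{remark}

\section{VARIABLE AND FIXED SIZE FACTORS}\label{sec:size}

Together, Propositions~\ref{prop:var} and~\ref{prop:signs} say that $F(\A)$ is the
minimum of $f$ over the factorizations of $\A$. This yields the main theorem.

\begin{thm}[{\cite[Theorem~3]{Cavazza}}]\label{thm:main}
Let $\X\in\mathbb{R}^{m\times n}$ and $0<p<1$, with $\theta(d)$ and $\gamma$ as in
\eqref{eq:theta}. Problem \eqref{eq:MA} has a unique minimizer $\A^\opt$. Problem
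\eqref{eq:drop} attains its minimum, which equals $F(\A^\opt)$, and each of its
global minimizers $(\U^\opt,\V^\opt,d^\opt)$ satisfies
\[
\U^\opt(\V^\opt)^\top=\A^\opt .
\]
\end{thm}

Parts of \cite{Cavazza} restrict the size to $d\ge\rank(\X)$. Since
$2^q\ge\rank(\X)$, our statement and proof are unchanged under that convention.

We close with two known complements. The first concerns a size prescribed in advance,
and it is only here that an equalizing rotation is needed.

\begin{prop}[\cite{MAV}]\label{prop:fixed}
For every $\A$, equality in \eqref{eq:bound} is attained at every size
$d\ge\max(1,\rank\A)$. Consequently, Theorem~\ref{thm:main} remains true when $d$ is
fixed at any value $d\ge\max(1,\rank\A^\opt)$.
\end{prop}

No smaller size can represent $\A^\opt$, so this range is sharp. Our proof again
avoids recursion: the rotation is an eigenbasis of one explicit tridiagonal matrix.
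It is a real, finite-dimensional instance of the link between self-commutators and
zero diagonals in Fan and Fong \cite{FanFong}.

The second complement explains why the optimum has low rank. Write
$x_+=\max(x,0)$.

\begin{prop}[{\cite[Theorem~4]{Cavazza}}]\label{prop:closed}
Let $\X=\bL\diag(\sigma_i)\bR^\top$ be an SVD with $\sigma_1\ge\dots\ge\sigma_q$, and
let $\mu\ge0$ be the unique solution of $\mu=\gamma\sum_i(\sigma_i-\mu)_+$. Then
\[
\A^\opt=\bL\diag\bigl((\sigma_i-\mu)_+\bigr)\bR^\top .
\]
If $\X\ne0$ and $\mu_j=\frac{\gamma}{1+\gamma j}\sum_{i\le j}\sigma_i$, then
$\mu=\mu_{\bar d}$, where $\bar d$ is the largest $j$ with $\sigma_j>\mu_j$.
\end{prop}

Its proof uses the standard certificate for singular value thresholding \cite{CCS}.
For $\X\neq0$ we get $\rank\A^\opt=\bar d$, so the optimal sizes in \eqref{eq:drop}
are exactly the integers $d\ge\bar d$.

\section{CONCLUSIONS}\label{sec:end}

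We have shown that the equivalence between dropout for MF and squared nuclear norm
regularization rests on three short computations: a variance, a Cauchy--Schwarz
estimate, and an average over signs. The freedom to choose the size of the factors is
what makes the last one possible. It lets a single rectangular sign matrix balance
the singular value factors of every matrix, in place of a rotation constructed anew
for each.

\section*{SUPPLEMENTARY MATERIAL}

\subsection*{A\quad Complete proof of the main theorem}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
By \eqref{eq:theta}, $1/\theta(d)=1+\gamma d$. So the variables $r_k/\theta(d)$ are
independent, with mean $1$ and variance $1/\theta(d)-1=\gamma d$. Entry $(i,j)$ of
the residual in \eqref{eq:drop} therefore has mean $(\X-\U\V^\top)_{ij}$ and variance
$\gamma d\sum_kU_{ik}^2V_{jk}^2$. Add the squared mean to the variance and sum over
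$i$ and $j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
Let $\A=\sum_{k=1}^d\bu_k\bv_k^\top$. Since $\bL^\top$ and $\bR^\top$ do not increase
lengths, two applications of Cauchy--Schwarz give
\[
\|\A\|_\star=\tr(\bL^\top\A\bR)
=\sum_{k=1}^d\langle\bL^\top\bu_k,\bR^\top\bv_k\rangle
\le\sum_{k=1}^d\|\bu_k\|_2\|\bv_k\|_2
\le\sqrt{d\,\Omega(\U,\V)} .
\]
Now let $d=2^q$. Two distinct rows of $\bS$ agree in exactly half of their entries,
so $\bS\bS^\top=d\,\I$ and $\U_{\A}\V_{\A}^\top=\bL\Sig\bR^\top=\A$. The column of
$\U_{\A}$ or $\V_{\A}$ indexed by $\bs\in\{-1,1\}^q$ has squared norm
$\frac1d\sum_i\sigma_is_i^2=\|\A\|_\star/d$. Hence
$d\,\Omega(\U_{\A},\V_{\A})=d\cdot d\cdot(\|\A\|_\star/d)^2=\|\A\|_\star^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $F$ is a strictly convex quadratic plus a positive multiple of a squared
norm. It is thus continuous, coercive and strictly convex, and has a unique minimizer
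$\A^\opt$. By Propositions~\ref{prop:var} and~\ref{prop:signs}, factors $\U,\V$ of
any size satisfy
\begin{equation}\label{eq:chain}
f(\U,\V)\ \ge\ F(\U\V^\top)\ \ge\ F(\A^\opt)\ =\ f(\U_{\A^\opt},\V_{\A^\opt}).
\end{equation}
So the minimum of $f$ is attained and equals $F(\A^\opt)$. At any minimizer of $f$
both inequalities are equalities, and the second forces $\U\V^\top=\A^\opt$.
\end{proof}

\subsection*{B\quad Proofs of the two complements}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Pad a compact SVD with zeros to write $\A=\bL\Sig\bR^\top$ with
$\Sig=\diag(\sigma_1,\dots,\sigma_d)$ in non-increasing order. The first $\rank\A$
columns of $\bL$ and of $\bR$ are orthonormal, and the others are zero. Put
$\bar\sigma=\|\A\|_\star/d$ and $c_i=\sum_{j\le i}(\sigma_j-\bar\sigma)$. Then
$c_0=c_d=0$, and $c_i\ge0$ by the ordering. Let $\N$ be the $d\times d$ matrix with
$N_{i,i+1}=\sqrt{c_i}$ for $1\le i<d$ and zeros elsewhere, so that
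\[
\N\N^\top-\N^\top\N=\diag(c_i-c_{i-1})=\Sig-\bar\sigma\I .
\]
Let $\W$ be an orthogonal matrix whose columns are eigenvectors of $\N^\top+\N$. For
a column $\bw$ with eigenvalue $t$,
\begin{align*}
\bw^\top\Sig\bw-\bar\sigma
&=\|\N^\top\bw\|_2^2-\|\N\bw\|_2^2\\
&=\bigl\langle(\N^\top+\N)\bw,\,(\N^\top-\N)\bw\bigr\rangle
=t\,\bw^\top(\N^\top-\N)\bw=0 .
\end{align*}
Thus $\U=\bL\Sig^{1/2}\W$ and $\V=\bR\Sig^{1/2}\W$ satisfy $\U\V^\top=\A$, and all
their columns have squared norm $\bar\sigma$. This gives
$d\,\Omega(\U,\V)=d^2\bar\sigma^2=\|\A\|_\star^2$. For the second claim, use these
factors of $\A^\opt$ at the right end of \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The function $h(t)=t-\gamma\sum_i(\sigma_i-t)_+$ is continuous, strictly increasing
and unbounded above, with $h(0)\le0$. It therefore has a unique zero $\mu\ge0$. Put
$\B=\bL\diag((\sigma_i-\mu)_+)\bR^\top$ and $b=\|\B\|_\star$, so that
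$\mu=\gamma b$. The residual $\Z=\X-\B=\bL\diag(\min(\sigma_i,\mu))\bR^\top$
satisfies $\langle\Z,\B\rangle=\mu b$ and has operator norm at most $\mu$. For any
$\A$, with $a=\|\A\|_\star$, expanding $\A$ in its own SVD gives
$\langle\Z,\A\rangle\le\mu a$. Hence
\begin{align*}
F(\A)-F(\B)&=\|\A-\B\|_F^2-2\langle\Z,\A-\B\rangle+\gamma(a^2-b^2)\\
&\ge\|\A-\B\|_F^2+\gamma(a-b)^2,
\end{align*}
and $\B=\A^\opt$. Finally, let $\X\ne0$, so that $\sigma_1>\mu_1$. Since
$h(\sigma_j)=(1+\gamma j)(\sigma_j-\mu_j)$, we have $\sigma_j>\mu$ if and only if
$\sigma_j>\mu_j$. So exactly the first $\bar d$ singular values exceed $\mu$, and
the equation $h(\mu)=0$ reads $\mu=\mu_{\bar d}$.
\end{proof}

\end{document}
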